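# Event-Triggered Consensus for Undisturbed Linear Multi-agent Systems: Exact Recovery of the Continuous-Communication Trajectory with at Most $2N-1$ Broadcasts per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered consensus is studied for $N$ identical linear continuous-time agents on a fixed directed graph. For a predictor-based protocol, Liu, Sun, Dou and Chen showed that consensus is equivalent to a Hurwitz condition and that Zeno behavior is excluded. Here their control law and gain are kept, while the predictor and the triggering rule are replaced. The agents are assumed to share a clock, to compute exactly, and to communicate without loss within a known delay bound $d$. Any minimum inter-event time $\tau>d$ may be prescribed, and the predictor uses no global information about the graph. Without disturbances, agent $i$ broadcasts a state-sized vector at most $2N_i-1$ times over the infinite horizon, where $N_i\le N$ counts the agents that can reach it. After a finite time, the network state equals the state that continuous, undelayed communication would have produced. Hence the Hurwitz condition remains necessary and sufficient. For scalar integrators on a directed path, no piecewise Lipschitz scheme with scalar messages on a time grid can guarantee such recovery with a smaller bound. With disturbances, an input-to-state estimate holds under the Hurwitz condition. Disturbances that decay at a higher exponential rate than the threshold cause $O(\ln T)$ events by time $T$, which is optimal in a two-agent example.

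**Keywords:** Multi-agent systems, Event-triggered communication, Consensus, Predictor, Communication lower bounds

## 1 Introduction

Consensus of linear agents under continuous communication is well understood [1], [2], and event-triggered protocols were developed to approximate this behavior with isolated broadcasts. A survey is given in [3]. Exponentially decaying thresholds were used for integrators in [4]. General linear agents on directed graphs were treated with an open-loop predictor in [5] and [6]. In [5], sufficiently small delays were allowed, and a positive inter-event time depending on the initial state was obtained. A closed-loop predictor, built from the whole Laplacian matrix $\mathcal L$, was proposed by Liu, Sun, Dou and Chen [7]. Their main theorem states that consensus holds if and only if the matrices $A+\lambda_s(\mathcal L)BK$, $s=2,\dots,N$, are Hurwitz, and that there is no Zeno behavior. The saving in events was shown by simulation. This predictor was extended to heterogeneous agents in [8]. Global information was removed by adaptive gains in [9] and [10]. Positive minimum inter-event times were guaranteed by dynamic triggering rules in [11] and [12], and recently for distributed observers in [13].

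These results limit how quickly events can follow each other. They give no finite bound on the total number of events, and the resulting motion in general differs from the motion under continuous communication. A separate line of work computes the consensus value from finitely many synchronous iterations by identifying a linear recurrence [14], [15]. It was extended to discrete-time high-order agents in [16], and combined with distributed estimation and control on strongly connected graphs in [17]. Identification alone does not recover the continuous-communication motion, because the errors made during identification have already moved the agents.

This paper proposes a predictor that learns a recurrence and also cancels the effect of its own earlier errors. The control law of [7] is unchanged. In the undisturbed setting of [7], its theorem is strengthened in three ways.

1. The exclusion of Zeno behavior is replaced by a bound of $2N_i-1\le 2N-1$ on all events of agent $i$, for every initial state. The predictor needs neither $\mathcal L$ nor $N$. If $\mathcal L$ is known, as in [7], the bound is $N_i$. A message has $n$ entries instead of $nN$, where $n$ is the state dimension.
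2. After an explicit finite time, the state coincides with that of the continuous-communication system.
3. The same Hurwitz condition is necessary and sufficient for every known delay bound $d$ and every minimum inter-event time $\tau>d$, even for exponentially unstable agents.

Both counts are shown to be sharp for exact recovery on a path of integrators (scalar ones for $2N_i-1$), within a class of regular schemes. Disturbances are also treated. To the author's knowledge, exact recovery from finitely many broadcasts has not been obtained before for this control law. The price is that events lie on a common time grid and that the triggering rule contains an exact equality test. Also, the error threshold of [7] is guaranteed during the transient only when $d=0$ and $\tau$ is small.

Section 2 fixes the notation. The protocol is constructed in Section 3 and analyzed in Section 4. Two examples are given in Section 5, and conclusions are drawn in Section 6.

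## 2 Notation and graph theory

The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced norm, $\otimes$ for the Kronecker product, and $1_N$ for the vector of ones. A variable without an agent index is the stack of the variables of all agents.

The graph $\mathcal G$ has nodes $1,\dots,N$, with $N\ge2$, and weights $a_{ij}\ge0$, with $a_{ii}=0$. If $a_{ij}>0$, agent $i$ receives the broadcasts of agent $j$ and is an out-neighbor of $j$. The Laplacian $\mathcal L=[l_{ij}]$ has entries $l_{ii}=\sum_j a_{ij}$ and $l_{ij}=-a_{ij}$ for $j\ne i$. Its eigenvalues, listed with multiplicity, are $\lambda_1=0,\lambda_2,\dots,\lambda_N$. By Gershgorin's theorem, $|\lambda_s|\le2\max_i l_{ii}$. Write $\bar{\mathcal L}=\mathcal L\otimes I_n$.

Let $S_i$ consist of $i$ and all nodes from which information can reach $i$ along a directed path, and let $N_i=|S_i|$. The principal submatrix $\mathcal L_i$ of $\mathcal L$ indexed by $S_i$ has zero row sums, and it is a diagonal block of a block triangular form of $\mathcal L$. Hence its characteristic polynomial is $\lambda g_i(\lambda)$, where $g_i$ is monic of degree $N_i-1$ and its roots are eigenvalues of $\mathcal L$.

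## 3 Design of the predictor and the event-triggered protocol

The agents obey
$$\dot x_i=Ax_i+Bu_i+w_i,\qquad i=1,\dots,N,\tag{1}$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $w_i$ is a locally integrable disturbance. The case of [7] is $w=0$. As in [7], the control law is
$$u_i(t)=K\sum_{j=1}^N a_{ij}\big[\hat x_i(t)-\hat x_j(t)\big],\tag{2}$$
where the prediction $\hat x_i$ is computed from the broadcasts of agent $i$, identically by that agent and by its out-neighbors. With continuous communication and $w=0$, the trajectory would be
$$x^*(t)=e^{Mt}x(0),\qquad M=I_N\otimes A+\mathcal L\otimes BK .$$

Fix $0\le d<\tau$, and put $t_k=k\tau$ and $s_k=k\tau+d$.

**Assumption 1.** The agents share a clock, know $A,B,K,\tau,d$, and compute exactly. Agent $i$ measures $x_i(t_k)$, distinguishes its incoming links and knows their weights. A message sent at $t_k$ reaches every out-neighbor unchanged by time $s_k$.

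Assumption 1 is in force whenever the proposed protocol is used. The delays may differ between links and between messages.

Define $F_0(t)=e^{At}$ and $F_q(t)=\int_0^te^{A(t-s)}BKF_{q-1}(s)\,ds$ for $q\ge1$. Iterating the variation of constants formula gives, for every square matrix $H$ and $t\ge0$,
$$e^{(I\otimes A+H\otimes BK)t}=\sum_{q\ge0}H^q\otimes F_q(t),\qquad \|F_q(t)\|\le e^{\|A\|t}\frac{(\|BK\|t)^q}{q!}.\tag{3}$$

The predictor is first described for one input $v\in\mathbb R^{nN}$, whose block $v_i$ is given to agent $i$ at time $0$. Its target is $X(t)=e^{Mt}v$. By (3),
$$X_i(t)=\sum_{q\ge0}F_q(t)\,y_i(q),\qquad y(q)=\bar{\mathcal L}^{\,q}v.\tag{4}$$
Round $k=0,1,\dots$ has four steps. Step 1 starts at $t_k$. The other steps are performed at $s_k$ by agent $i$ and by each of its out-neighbors.

**Step 1 (triggering).** Agent $i$ sets $y_i(0)=v_i$ if $k=0$, and otherwise computes
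$$y_i(k)=\sum_ja_{ij}\big[y_i(k-1)-y_j(k-1)\big].$$
It broadcasts $y_i(k)$ if and only if
$$f_i(k)=\|y_i(k)-y_i(k\,|\,k-1)\|>0.\tag{5}$$
Here $y_i(0\,|-1)=0$, and the later extrapolations come from Step 2. An out-neighbor that has received nothing by $s_k$ concludes that $y_i(k)=y_i(k\,|\,k-1)$. By induction, it knows $y_i(0),\dots,y_i(k)$ at time $s_k<t_{k+1}$.

**Step 2 (extrapolation).** A real monic polynomial $p(\lambda)=\sum_{\kappa=0}^rp_\kappa\lambda^\kappa$ is said to *fit* if
$$\sum_{\kappa=0}^rp_\kappa\,y_i(q+\kappa)=0\qquad\text{for }1\le q\le k-r.\tag{6}$$
The polynomial $\lambda^k$ fits vacuously, so the least degree $r$ of a fitting polynomial is at most $k$. The fitting polynomials of this degree form an affine set. Let $p_i^k$ be the one whose coefficient vector has the least norm. With its coefficients, put
$$y_i(k+1\,|\,k)=-\sum_{\kappa<r}p_\kappa\,y_i(k+1-r+\kappa).$$

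**Step 3 (artificial closed loop).** Let $\bar p=p_i^k$ if all roots of $p_i^k$ have modulus at most $k$, and let $\bar p=\lambda^k$ otherwise. Let $r$ now be the degree of $\bar p$. Let $H$ be the $(r+1)\times(r+1)$ companion matrix with ones on the superdiagonal and last row $-(0,\bar p_0,\dots,\bar p_{r-1})$. Define, for all $t\ge0$,
$$\xi_i^k(t)=[\,I_n\ 0\ \cdots\ 0\,]\;e^{(I_{r+1}\otimes A+H\otimes BK)t}\,[\,y_i(0)^T\ \cdots\ y_i(r)^T\,]^T .$$
By (3),
$$\xi_i^k(t)=\sum_{q\ge0}F_q(t)\,\tilde y(q),\tag{7}$$
where $\tilde y(q)=y_i(q)$ for $q\le k$ and $\sum_\kappa\bar p_\kappa\tilde y(q+\kappa)=0$ for all $q\ge1$. In particular, $\xi_i^0(t)=e^{At}v_i$. Put $\xi_i^{-1}=0$.

**Step 4 (cancellation of past errors).** Let $\chi$ be the characteristic polynomial of $-A$, and let $\Phi$ be the $n$-dimensional space of real solutions of $\chi(d/ds)\varphi=0$. Let $\eta_i^k$ be the $\mathbb R^n$-valued function with entries in $\Phi$ that satisfies
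$$\int_{s_k}^{s_{k+1}}\varphi\,\eta_i^k\,ds=\int_0^{s_k}\varphi\,\big(\xi_i^k-\xi_i^{k-1}\big)\,ds\qquad\text{for all }\varphi\in\Phi.\tag{8}$$
It exists and is unique, because a basis of $\Phi$ has a nonsingular Gram matrix on every interval. The output of the predictor is
$$\hat X_i(t;v)=\begin{cases}0,&0\le t<s_0,\\ \xi_i^k(t)+\eta_i^k(t),&s_k\le t<s_{k+1}.\end{cases}$$

It remains to supply the inputs. Choose a threshold $\sigma(t)=c_1e^{-\alpha t}$ with any $c_1>0$ and $\alpha\ge0$. Agent $i$ runs the model $\dot z_i=Az_i+Bu_i$, with $z_i(0^-)=0$, and forms the residual $\varepsilon_i=x_i-z_i$. At each $t_\nu$ it sets
$$v_i(\nu)=\begin{cases}\varepsilon_i(t_\nu^-),&\text{if }\nu=0\text{ or }\|\varepsilon_i(t_\nu^-)\|\ge\sigma(t_\nu),\\0,&\text{otherwise,}\end{cases}\qquad z_i(t_\nu)=z_i(t_\nu^-)+v_i(\nu).\tag{9}$$
A copy of Steps 1–4 with input $v(\nu)$ starts at $t_\nu$, and the prediction used in (2) is
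$$\hat x_i(t)=\sum_{t_\nu\le t}\hat X_i\big(t-t_\nu;v(\nu)\big).\tag{10}$$
Vectors triggered by different copies at the same instant are sent in one message, labeled by $\nu$. An *event* is the broadcast of a message. A copy with zero input causes no event and has zero output.

**Remark 1.** Prediction by an artificial closed loop is the idea of [7]. In Step 3, a learned companion matrix takes the place of the Laplacian. Step 2 is the shortest recurrence problem of Massey [18], and Lemma 1 below is the standard argument behind [14], [15] and [18]. Transmitting only when a shared estimator fails appears in [19], and triggering on a model residual appears in [20]. Equation (8) is a moment problem of the kind familiar from null controllability. What makes it useful here is that all receivers have the same matrix $A$. One correction by the sender therefore undoes its past errors at all of them.

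**Definition 1.** The consensus problem is solved if $\|x_i(t)-x_j(t)\|\to0$ for all $i,j$ and every initial state.

Set
$$k_*=\max\big\{2N-2,\ \lceil2\max_il_{ii}\rceil\big\},\qquad T_*=s_{k_*+1}=(k_*+1)\tau+d.$$
If all weights are at most $1$, then $T_*=(2N-1)\tau+d$. The agents do not need to know these numbers.

**Lemma 1.** For every input $v$, $f_i(k)=0$ for $k\ge2N_i-1$, and $\xi_i^k=X_i$ for $k\ge k_*$.

*Proof.* Say that a polynomial annihilates $y_i$ if the equation in (6) holds for all $q\ge1$. The vectors $y_j(q)$, $j\in S_i$, are generated by the powers of $\mathcal L_i\otimes I_n$. By the Cayley–Hamilton theorem, $g_i(\mathcal L_i)\mathcal L_i=0$, so $g_i$ annihilates $y_i$.

Let $k\ge2N_i-2$ and $p=p_i^k$. Since $g_i$ fits, $r=\deg p\le N_i-1$. The sequence $\zeta(q)=\sum_\kappa p_\kappa y_i(q+\kappa)$, $q\ge1$, obeys the recurrence of order $N_i-1$ given by $g_i$. By (6), its first $k-r\ge N_i-1$ terms vanish. Hence $\zeta=0$, so $p$ annihilates $y_i$ and $f_i(k+1)=0$.

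The annihilating polynomials form an ideal. Its monic generator fits and divides $p$, so it equals $p$ by minimality of the degree. Thus $p$ divides $g_i$, and its roots have modulus at most $2\max_jl_{jj}$. For $k\ge k_*$, Step 3 therefore takes $\bar p=p$, and $\tilde y=y_i$. Now (4) and (7) give $\xi_i^k=X_i$. ∎

Let $Z(t;v)$ be the response of the network to one copy of the predictor:
$$\dot Z=(I_N\otimes A)Z+(\mathcal L\otimes BK)\hat X,\qquad Z(0)=v.$$
Since $X$ solves the same equation with $X$ in place of $\hat X$,
$$Z(t)-X(t)=\int_0^t\big(I_N\otimes e^{A(t-s)}BK\big)\,\bar{\mathcal L}\,\big(\hat X(s)-X(s)\big)\,ds.\tag{11}$$

**Lemma 2.** For every $v$ and all $t\ge T_*$, $Z(t;v)=\hat X(t;v)=e^{Mt}v$.

*Proof.* It is first shown that
$$\int_0^{s_{k+1}}\varphi\,(\hat X_i-\xi_i^k)\,ds=0\qquad\text{for all }\varphi\in\Phi,\ k\ge-1.\tag{12}$$
For $k=-1$ the integrand is zero. For $k\ge0$ the integral equals
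$$\int_0^{s_k}\varphi\,(\hat X_i-\xi_i^{k-1})\,ds-\int_0^{s_k}\varphi\,(\xi_i^k-\xi_i^{k-1})\,ds+\int_{s_k}^{s_{k+1}}\varphi\,\eta_i^k\,ds,$$
which vanishes by induction and (8).

By Lemma 1 and (8), $\eta_i^k=0$ for $k>k_*$. Hence $\hat X=X$ on $[T_*,\infty)$. By the Cayley–Hamilton theorem, all entries of $e^{-As}BK$ belong to $\Phi$. So (12) with $k=k_*$ gives
$$\int_0^{T_*}e^{-As}BK\,\big(\hat X_j(s)-X_j(s)\big)\,ds=0\qquad\text{for every }j.$$
For $t\ge T_*$, block $i$ of (11) is $e^{At}$ times the sum of these integrals with weights $l_{ij}$. It is therefore zero. ∎

**Lemma 3.** For every $\bar\tau>0$ there is a constant $C$, depending only on $A,B,K,\mathcal L,\bar\tau$, such that for $0\le d<\tau\le\bar\tau$, all $v$ and all $t\ge0$,
$$\|Z(t;v)-X(t)\|\le C\tau\|\bar{\mathcal L}v\|.$$
If $d=0$, then also $\|\hat X(t;v)-X(t)\|\le C\tau\|\bar{\mathcal L}v\|$.

*Proof.* By Lemma 2, only the rounds $k\le k_*$ and the times $t<T_*\le(k_*+2)\tau$ matter. Put $R=\|\bar{\mathcal L}v\|$. The value of $C$ may change from line to line.

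For $1\le q\le k_*$ one has $\|y_i(q)\|\le CR$. The polynomial $\bar p$ has degree at most $k$ and roots of modulus at most $k$, so $\sum_\kappa|\bar p_\kappa|\le\Gamma:=(1+k_*)^{k_*}$. Its recurrence does not involve $\tilde y(0)$. Hence $\|\tilde y(q)\|\le C\Gamma^qR$ for all $q\ge1$, and (3) and (7) give
$$\|\xi_i^k(t)-e^{At}v_i\|\le CRe^{\|A\|t}\big(e^{\Gamma\|BK\|t}-1\big)\le C\tau R\qquad(0\le k\le k_*,\ 0\le t\le T_*).\tag{13}$$
This includes $X_i=\xi_i^{k_*}$.

Next, for $\varphi\in\Phi$ and $0\le k\le k_*$,
$$\max_{[0,T_*]}\varphi^2\le\frac C\tau\int_{s_k}^{s_{k+1}}\varphi^2\,ds.\tag{14}$$
Indeed, $\psi(\theta)=\varphi(s_k+\tau\theta)$ solves the scalar equation of order $n$ whose characteristic polynomial is that of $-\tau A$. The coefficients are continuous in $\tau\in[0,\bar\tau]$. Let $\tau$ range over this interval, and let the initial vector of $\psi$ range over the unit sphere. On this compact set, $\max_{|\theta|\le k_*+1}\psi^2$ is bounded, while $\int_0^1\psi^2d\theta$ is continuous and positive. Homogeneity gives (14).

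In each component of (8), take $\varphi$ to be the corresponding entry of $\eta_i^k$. Since $s_k\le C\tau$, (14) yields
$$\max_{[0,T_*]}\|\eta_i^k\|\le C\max_{[0,T_*]}\|\xi_i^k-\xi_i^{k-1}\|.\tag{15}$$
For $k\ge1$ the right side is at most $C\tau R$ by (13). Thus $\|\hat X-X\|\le C\tau R$ on $[s_1,T_*)$.

On $[0,s_1)$ one has $\hat X_i(t)=G(t)v_i$ with a matrix $G(t)$ common to all agents, and $\|G(t)\|\le C$ by (15). If $d=0$, then $\eta_i^0=0$ and $G(t)=e^{At}$, so (13) proves the second claim. For any $d$, the matrix $\bar{\mathcal L}$ commutes with $M$ and with $I_N\otimes G(t)$. Hence $\|\bar{\mathcal L}(\hat X-X)\|\le CR$ on $[0,s_1)$, and so on all of $[0,T_*)$. The first claim now follows from (11). ∎

## 4 Analysis of the event-triggered protocol

The main result concerns the undisturbed system of [7].

**Theorem 1.** Let Assumption 1 hold and let $w=0$. For any $A,B,K$, any directed graph $\mathcal G$ and any $0\le d<\tau$, the protocol (2), (5), (9), (10) has the following properties.

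(i) For every initial state, agent $i$ has at most $2N_i-1$ events on $[0,\infty)$. They are at least $\tau$ apart, and each message carries one vector of $\mathbb R^n$.

(ii) For every initial state, $x(t)=\hat x(t)=x^*(t)$ for all $t\ge T_*$.

(iii) The consensus problem is solved if and only if $A+\lambda_sBK$ is Hurwitz for $s=2,\dots,N$.

(iv) If $d=0$ and $\tau\le1$, then for all $t\ge0$,
$$\|x(t)-x^*(t)\|+\|\hat x(t)-x(t)\|\le C\tau\|\bar{\mathcal L}x(0)\|,$$
where $C$ depends only on $A,B,K,\mathcal L$. Consequently, for $d=0$ and any $c_1,\alpha,R>0$, every sufficiently small $\tau$ ensures $\|\hat x_i(t)-x_i(t)\|<c_1e^{-\alpha t}$ for all $t\ge0$ and all initial states with $\|\bar{\mathcal L}x(0)\|\le R$.

*Proof.* By (9), $v(0)=x(0)$ and $\varepsilon(0)=0$. Since $\dot\varepsilon_i=A\varepsilon_i$, the residual stays zero and $v(\nu)=0$ for $\nu\ge1$. Thus $\hat x(t)=\hat X(t;x(0))$ and $x(t)=Z(t;x(0))$. Lemma 1 confines the events of agent $i$ to $t_0,\dots,t_{2N_i-2}$, which proves (i). Lemma 2 proves (ii).

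For (iii), put $Q=[-1_{N-1}\ \ I_{N-1}]$, $D=Q\otimes I_n$ and $\delta=Dx$. The kernel of $Q$ is spanned by $1_N$, and $\mathcal L1_N=0$. Hence $Q\mathcal L=\tilde{\mathcal L}Q$ for a matrix $\tilde{\mathcal L}$ with eigenvalues $\lambda_2,\dots,\lambda_N$. It follows that
$$DM=\Pi D,\qquad\Pi=I_{N-1}\otimes A+\tilde{\mathcal L}\otimes BK.\tag{16}$$
By (ii), $\delta(t)=e^{\Pi t}\delta(0)$ for $t\ge T_*$. Since $\delta(0)$ is arbitrary, the consensus problem is solved exactly when $\Pi$ is Hurwitz. Triangularizing $\tilde{\mathcal L}$ shows that the spectrum of $\Pi$ is the union of the spectra of $A+\lambda_sBK$, $s\ge2$.

The estimate in (iv) follows from Lemma 3. The prediction error vanishes from $T_*=(k_*+1)\tau$ on, so it suffices to choose $\tau\le1$ with $C\tau R<c_1e^{-\alpha(k_*+1)\tau}$. ∎

The last inequality in (iv) is the threshold enforced in [7], but the upper bound imposed there on $\alpha$ is no longer needed.

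**Corollary 1.** Let $w=0$ and let the agents know $\mathcal L$. In Steps 2 and 3, use $\lambda^k$ for $k<N_i-1$ and $g_i$ for $k\ge N_i-1$, without the root test. Then Theorem 1(i)–(iii) hold with $N_i$ in place of $2N_i-1$ and with $T_*=N\tau+d$.

*Proof.* Since $g_i$ annihilates $y_i$, one has $f_i(k+1)=0$ and $\xi_i^k=X_i$ for $k\ge N_i-1$. The proofs of Lemma 2 and Theorem 1(i)–(iii) then apply with $k_*=N-1$. ∎

Next, both counts are shown to be sharp. Take $A=0$, $B=I_n$, $K=-I_n$ and $w=0$ on the path $1\to2\to\cdots\to N$. Write $b_1=0$ and $b_j=a_{j,j-1}$, where $b_N=1$ and $b=(b_2,\dots,b_{N-1})\in(0,1)^{N-2}$. Some regularity must be required of competing schemes, since otherwise one real number can encode many. Call a map *piecewise Lipschitz* if its domain is a countable union of sets on which it is Lipschitz.

**Definition 2.** A deterministic scheme on this path is *regular* if the following two conditions hold.

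- Agent $N-1$ broadcasts vectors of $\mathbb R^n$ at instants from a fixed countable set.
- Fix a rational $t>0$ and a finite list of instants. On the runs in which these are the events of agent $N-1$ in $[0,t]$, the state $x_N(t)$ is a piecewise Lipschitz function of $x_N(0)$ and of the vectors broadcast at these instants.

No restriction is placed on how the messages are produced, and the control law need not be (2).

The proposed protocol is regular. Only finitely many rounds precede $t$. Partition the data by the degrees, the ranks of the linear systems (6), and the outcomes of the root tests in these rounds. Least-norm solutions of consistent systems of constant rank are locally Lipschitz in the data. Hence $x_N(t)$ is locally Lipschitz on each part.

**Theorem 2.** Consider a regular scheme on the above path.

(i) Suppose that the functions in Definition 2 do not depend on $b$. Then, for almost every $(b,x(0))$, if $x_N=x_N^*$ on an interval $(t',t'')$, agent $N-1$ has at least $N-1+(N-2)/n$ events before $t''$.

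(ii) Suppose that $b$ is fixed, has distinct entries and is known to the agents. Then the same conclusion holds for almost every $x(0)$, with the bound $N-1$.

For $i=N-1$ one has $N_i=N-1$. So the bound in (i) equals $2N_i-1$ when $n=1$, and the bound in (ii) equals $N_i$ for every $n$.

*Proof.* The argument is a dimension count, in the spirit of [21]. When $b_1,\dots,b_N$ are distinct,
$$x_N^*(t)=\sum_{j=1}^N\gamma_je^{-b_jt},\qquad\gamma_j\in\mathbb R^n.$$
The map $x(0)\mapsto\gamma$ is linear and depends smoothly on $b$. It is invertible, because $x_N^*\equiv0$ and $\dot x_j^*=b_j(x_{j-1}^*-x_j^*)$ imply successively that all $x_j^*$ vanish. Thus $(b,\gamma)$ may be used as coordinates. After a null set is removed, they range over the open set $U$ on which the $b_j$ are distinct and every $\gamma_j$ has a nonzero first entry $\gamma_{j1}$.

Fix positive rationals $\theta_1<\dots<\theta_{2N-2}$. Let $\Psi(b,\gamma)$ list the first entry of $x_N^*$ at all these times, and its other entries at the first $N$ of them. Then $\Psi$ maps $U\subset\mathbb R^P$ to $\mathbb R^P$, where $P=nN+N-2$. Its Jacobian is block triangular. The columns of the first diagonal block are samples of
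$$e^{-b_jt}\quad(1\le j\le N),\qquad-\gamma_{j1}\,t\,e^{-b_jt}\quad(2\le j\le N-1).$$
The columns of the other diagonal blocks are samples of the functions $e^{-b_jt}$. A nontrivial real exponential polynomial with distinct real exponents has fewer real zeros than it has polynomial coefficients [22, Part V, Problem 75]. So all diagonal blocks are nonsingular, and $\Psi$ is a local diffeomorphism. In particular, preimages of null sets under $\Psi$ are null.

Now fix a list of $k$ instants with $n(k+1)<P$. Consider the runs in which these are the events of agent $N-1$ in $[0,\theta_{2N-2}]$, and in which $x_N=x_N^*$ at all sample times. On these runs, $\Psi(b,\gamma)$ lies in a piecewise Lipschitz image of a subset of $\mathbb R^{n(k+1)}$. Such an image is null in $\mathbb R^P$, so the corresponding $(b,\gamma)$ form a null set.

There are countably many choices of sample times and lists, and every open interval contains a choice of sample times. Outside one null set, equality on $(t',t'')$ therefore requires $k$ events before $t''$ with $n(k+1)\ge P$. This proves (i). For (ii), hold $b$ fixed and sample all entries at $N$ times. The same argument applies with $P=nN$. ∎

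**Remark 2.** In case (i) with $n=1$, suppose that events are at least $\tau$ apart. Then, for almost all data, recovery cannot begin before $(2N-4)\tau$. For $d=0$, Theorem 1 gives recovery by $(2N-1)\tau$, which is within three rounds of this limit.

Disturbances are considered next. Let $E_i(T)$ be the number of events of agent $i$ in $[0,T]$. Let $J_i(T)$ be the number of instants $t_\nu\le T$ at which $v_j(\nu)\ne0$ for some $j\in S_i$. Between resets,
$$\dot\varepsilon_j=A\varepsilon_j+w_j.\tag{17}$$
Thus the inputs $v_j(\nu)$ are the same as they would be if agent $j$ were isolated.

**Theorem 3.** Under Assumption 1, the events of each agent are at least $\tau$ apart, and the following statements hold.

(i) $E_i(T)\le(2N_i-1)J_i(T)$, and each message of agent $i$ carries at most $2N_i-1$ vectors.

(ii) Let $A+\lambda_sBK$ be Hurwitz for $s\ge2$, and let $0<\mu<-\max\operatorname{Re}\lambda(\Pi)$. There is a constant $C$, independent of $x(0),w,c_1,\alpha$, such that
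$$\|\delta(t)\|\le Ce^{-\mu t}\|\delta(0)\|+C\int_0^te^{-\mu(t-s)}\big(\sigma(s)+\|w(s)\|\big)\,ds.\tag{18}$$

(iii) Let $\|e^{At}\|\le c_Ae^{ht}$ for $t\ge0$, with $h\ge0$. Let $\|w_j(t)\|\le\bar we^{-\beta t}$ for all $j$, with $\beta>\alpha>0$, and put $\rho=(h+\beta)/(h+\alpha)$. There is a constant $C$, the same for all $x(0)$ and all such $w$, for which
$$E_i(T)\le(2N_i-1)N_i\Big(\frac{\ln T}{\ln\rho}+C\Big),\qquad T\ge1.$$

*Proof.* Events occur only at multiples of $\tau$.

(i) If $v_j(\nu)=0$ for all $j\in S_i$, then $y_i\equiv0$ in copy $\nu$, and this copy causes no event of agent $i$. Otherwise, by Lemma 1, it can cause events only at $t_\nu,\dots,t_{\nu+2N_i-2}$. Both claims follow.

(ii) By (9), (10) and linearity of the model,
$$x(t)=\varepsilon(t)+\sum_{t_\nu\le t}Z\big(t-t_\nu;v(\nu)\big).\tag{19}$$
Since $\ker D\subset\ker\bar{\mathcal L}$, one has $\|\bar{\mathcal L}v\|\le C\|Dv\|$. Lemmas 2 and 3, together with (16), then give
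$$\|DZ(t;v)\|\le Ce^{-\mu t}\|Dv\|.$$
The term $\nu=0$ of (19) thus yields the first term of (18).

Put $\omega=\sigma+\|w\|$. By (9), $\varepsilon(0)=0$, and for $k\ge1$,
$$\|\varepsilon_i(t_k)\|\le\sigma(t_k)\le\frac1\tau\int_{t_{k-1}}^{t_k}\sigma\,ds.$$
With (17), this shows that
$$\|\varepsilon(t)\|\le C\int_{\max\{t-2\tau,0\}}^t\omega\,ds.$$
Taking left limits gives the same bound for $\|v(\nu)\|$, $\nu\ge1$, with $t=t_\nu$. Each $s$ lies in at most three of the intervals $[t_\nu-2\tau,t_\nu]$. On such an interval, $e^{-\mu(t-t_\nu)}\le e^{2\mu\tau}e^{-\mu(t-s)}$. Applying $D$ to (19) and summing proves (18).

(iii) Fix $j$. Let $\theta_0=0$, and let $\theta_1<\theta_2<\cdots$ be the later instants at which $v_j\ne0$. Since $\varepsilon_j(\theta_q)=0$, (9) and (17) give
$$c_1e^{-\alpha\theta_{q+1}}\le\|\varepsilon_j(\theta_{q+1}^-)\|\le\frac{c_A\bar w}{h+\beta}\,e^{h\theta_{q+1}-(h+\beta)\theta_q}.$$
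Hence $\theta_{q+1}\ge\rho\theta_q-\Delta$ for a constant $\Delta\ge0$. With $\bar\theta=\Delta/(\rho-1)$, this reads $\theta_{q+1}-\bar\theta\ge\rho(\theta_q-\bar\theta)$. Also $\theta_q\ge q\tau$. So $\theta_q\ge\rho^{\,q-q_0}$ for $q\ge q_0=\lceil(\bar\theta+1)/\tau\rceil$. At most $q_0+1+\ln T/\ln\rho$ of these instants therefore lie in $[0,T]$. Sum over $j\in S_i$ and apply (i). ∎

When the hypotheses of (ii) and (iii) both hold and $\alpha<\mu$, the disagreement is $O(e^{-\alpha t})$ and there are $O(\ln T)$ events. The logarithm cannot be removed. Take two scalar agents with $A=h\ge0$, $B=1$, $w_2=0$ and the single link $a_{21}=1$. The law (2) forces $u_1=0$, whatever the predictor.

**Theorem 4.** For this pair with $u_1=0$, consider any deterministic causal scheme in which agent 2 learns about agent 1 only from the instants and contents of its broadcasts. Fix $x(0)$, $\bar w>0$ and $\beta>\alpha>0$, and put $\rho=(h+\beta)/(h+\alpha)$. Suppose that there is a constant $C_0$ such that $|x_2(t)-x_1(t)|\le C_0e^{-\alpha t}$ for all $t\ge0$ and all disturbances with $|w_1(t)|\le\bar we^{-\beta t}$. Then, for one such disturbance and some constant $C$,
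$$E_1(T)\ge\frac{\ln T}{\ln\rho}-C\qquad\text{for all }T\ge1.$$

*Proof.* Put $c_2=2\bar w(1-e^{-(h+\beta)})/(h+\beta)$. Choose $\Delta\ge1$ with $c_2e^{(h+\alpha)\Delta}>2C_0$, and let $T_0=0$ and $T_{q+1}=\rho T_q+\Delta$.

Suppose that $w_1$ has been chosen on $[0,T_q]$, and consider its two continuations $\pm\bar we^{-\beta t}$. The resulting values of $x_1(T_{q+1})$ differ by
$$2\bar w\int_{T_q}^{T_{q+1}}e^{h(T_{q+1}-s)-\beta s}\,ds\ge c_2e^{(h+\alpha)\Delta}e^{-\alpha T_{q+1}}>2C_0e^{-\alpha T_{q+1}}.$$
If agent 1 were silent on $(T_q,T_{q+1}]$ in both cases, $x_2(T_{q+1})$ would be the same in both. This would contradict the assumed bound. So one continuation produces an event, and it is kept on $(T_q,T_{q+1}]$. By induction and causality, $E_1(T_q)\ge q$ for all $q$. Since $T_q=\Delta(\rho^q-1)/(\rho-1)$, the claim follows. ∎

Here $N_1=1$. For $K<-(h+\alpha)$, Theorem 3 shows that the proposed protocol meets the hypothesis of Theorem 4 and attains its bound up to an additive constant.

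**Remark 3.** The gain is chosen as under continuous communication. If $(A,B)$ is stabilizable and $\mathcal G$ has a directed spanning tree, the Riccati design of [2], [7] satisfies the Hurwitz condition. That design needs a lower bound on $\min_{s\ge2}\operatorname{Re}\lambda_s$, although the predictor does not.

**Remark 4.** No robustness to lost or corrupted messages, or to rounding in Steps 1 and 2, is claimed. If the weights and inputs are rational, these two steps can be carried out in exact rational arithmetic. The constants in Lemma 3 and (18) may be large for large $N$ or $\tau$. Under disturbances, an agent stores every copy in which it has seen a nonzero vector, so its memory grows with $J_i(T)$.

## 5 Numerical examples

The first example can be solved in closed form. Take two scalar integrators with $A=0$, $B=1$, $K=-1$, $a_{12}=a_{21}=1$, $d=0$, $w=0$ and $x(0)=(1,-1)^T$. Then $y_1(q)=2^q$, and agent 1 broadcasts $1,2,4$ at the times $0,\tau,2\tau$. Step 3 gives
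$$\xi_1^0=1,\qquad\xi_1^1=1-2t,\qquad\xi_1^2=e^{-2t}.$$
The space $\Phi$ consists of the constants, and (8) gives
$$\eta_1^0=0,\qquad\eta_1^1=-\tau,\qquad\eta_1^2=\frac{1-e^{-4\tau}}{2\tau}-2+4\tau.$$
Adding the three intervals yields $\int_0^{3\tau}\hat x_1\,dt=(1-e^{-6\tau})/2$. By symmetry $\dot x_1=-2\hat x_1$, so $x_1(3\tau)=e^{-6\tau}=x_1^*(3\tau)$ for every $\tau>0$.

The second example is the undisturbed six-oscillator network of [7], for which $n=2$ and $(N_1,\dots,N_6)=(4,5,6,4,4,4)$. Table 1 compares the counts reported in [7] for one finite simulation with the bounds proved here. The bounds hold on $[0,\infty)$ for all initial states.

**Table 1.** Numbers of events and of transmitted real numbers.

| Agent | 1 | 2 | 3 | 4 | 5 | 6 | Total events | Real numbers sent |
|---|---|---|---|---|---|---|---|---|
| Reported in [7], $\mathcal L$ known | 18 | 3 | 5 | 3 | 2 | 5 | 36 | 432 |
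| Bound of Corollary 1, $\mathcal L$ known | 4 | 5 | 6 | 4 | 4 | 4 | 27 | 54 |
| Bound of Theorem 1, $\mathcal L$ unknown | 7 | 9 | 11 | 7 | 7 | 7 | 48 | 96 |

The last column counts $nN=12$ numbers per message for [7] and $n=2$ for the present protocol. The continuous-communication trajectory is recovered by time $6\tau+d$ when $\mathcal L$ is known, and by time $11\tau+d$ when it is not.

## 6 Conclusion

A predictor that learns a recurrence and cancels its past errors has been combined with the control law of [7]. Given a common clock, exact computation and lossless links with a known delay bound, an undisturbed network joins its continuous-communication trajectory in finite time, and agent $i$ broadcasts at most $2N_i-1$ times. The Hurwitz condition is therefore necessary and sufficient for any prescribed inter-event time above the delay bound. The count is sharp among regular schemes on a path of scalar integrators. Under disturbances, it is multiplied at most by the number of instants at which the agents in $S_i$ reset their local models. Whether comparable counts are possible with noisy or lossy links remains open.
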